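# From Gaussian Initialization to the Ground Energy Density: Noisy Gradient Descent Trains Deep Variational Circuits on One- and Two-Dimensional Lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian initialization with variance $\Theta(1/L)$ gives depth-$L$ variational quantum circuits a large gradient at the first step. It has remained unclear whether training from this point reaches a good solution. We prove that it does for the standard hardware-efficient ansatz, when gradient descent is run with weight decay and Gaussian noise. Fix $\epsilon>0$, and take any bounded finite-range Hamiltonian on a one- or two-dimensional lattice of $N$ qubits. For all $N$ and $L$ above constants, a random iterate among the first $L^{9+o(1)}$ has expected energy within $\epsilon N$ of the ground energy. The number of iterations does not depend on $N$. No spectral gap, warm start or exponential overparameterization is assumed. The main tool is a light-cone bound for every parameter distribution whose relative entropy per qubit from the initialization is bounded. In higher dimensions we obtain the same guarantee at each sufficiently large fixed depth. The constants grow very rapidly as $\epsilon\to0$, and no quantum speedup is claimed.

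## 1 Introduction

The variational quantum eigensolver (VQE) minimizes the energy of a Hamiltonian over the parameters of a circuit. It faces two well-known obstacles. Deep random circuits have exponentially small gradients, a phenomenon called the barren plateau [2]. Shallow circuits can have many poor local minima [3], and their optimization is NP-hard in general [4].

Zhang, Liu, Hsieh and Tao [1] addressed the first obstacle. For circuits of single-qubit rotations and CZ gates, they showed that Gaussian parameters of variance $\Theta(1/L)$ give local observables an inverse-polynomial gradient. They also argued that trainability matters only along the optimization path, and their simulations of the Heisenberg ring converged well. Their theorems, however, control the gradient only near a given point. Training might still lead into a plateau or stop in a trap.

This paper follows the whole path. We keep the circuit and the initialization of their Heisenberg experiment, and add weight decay and Gaussian noise to the update. The contributions are as follows.

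- **Convergence at any large depth.** For every bounded finite-range Hamiltonian on a one- or two-dimensional lattice, training reaches the ground energy density to any fixed accuracy in $L^{9+o(1)}$ iterations, independently of $N$ (Theorem 4.1).
- **A gradient bound along the path.** On these lattices, consider any parameter distribution with bounded relative entropy per qubit from the initialization. Either its energy density is nearly optimal, or its free-energy gradient is large (Theorem 4.2). Nothing is assumed about the gradient at $\theta=0$.
- **Higher dimensions.** At each sufficiently large fixed depth, a number of iterations independent of $N$ suffices in every dimension (Theorem 4.3).

### 1.1 Related work

Gradient bounds for small-angle initializations have been extended to other ansatzes and to warm starts [5, 6, 7]. They do not bound the energy that training attains. Kulshrestha et al. [8] report that different initializations without barren plateaus can lead to different minima.

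Existing convergence theorems need further hypotheses. You, Chakrabarti and Wu [9] use a number of parameters polynomial in an effective dimension, which is generally exponential in $N$. Wiedmann et al. [10] assume local surjectivity onto the unitary group. Harrow and Napp [11] work in a convex region. General bounds for Langevin optimization [12] can be exponential in the number of parameters, which here is $NL$. We know of no earlier polynomial bound for reaching the ground energy density of arbitrary lattice Hamiltonians with this ansatz and initialization.

Our proof borrows several ideas. Deducing near-equilibrium from a small free-energy dissipation per site goes back to Holley [13]. The discrete-time dissipation estimate is from [14, 15]. Matrix martingale light cones for Brownian dynamics were developed by Chen [16]. The forward–backward factorization in Lemma A.2 is that of Haah, Hastings, Kothari and Low [17]. The new step is a light cone that survives training, after the angles have ceased to be independent or centered.

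## 2 Notations and basic tools

We write $X_x,Y_x,Z_x$ for the Pauli matrices on qubit $x$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The initialization is $\mu_0=\mathcal N(0,\gamma^2I)$, and $\|\cdot\|_{L^p}$ is taken under $\mu_0$. We abbreviate $\mathrm{KL}(\mu)=\mathrm{KL}(\mu\|\mu_0)$, and use the same notation for marginals. Four standard facts are needed.

**(F1) Entropy.** Order the coordinates, and let $e_j\ge0$ be the terms in the chain rule $\mathrm{KL}(\mu)=\sum_je_j$. By convexity, the marginal on a set $A$ of coordinates satisfies $\mathrm{KL}(\mu_A)\le\sum_{j\in A}e_j$. By data processing, an event $\mathcal E$ determined by $A$ satisfies
$$\mu(\mathcal E)\le\frac{\mathrm{KL}(\mu_A)+\log2}{\log(1/\mu_0(\mathcal E))}.$$

**(F2) Log-Sobolev inequality [18, 19].** If $d\nu\propto e^{-F}d\mu_0$ and $\sup F-\inf F\le w$, then
$$\mathrm{KL}(\mu\|\nu)\le\tfrac12e^{w}\gamma^2\,\mathbb E_\mu\|\nabla\log(d\mu/d\nu)\|^2.$$

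**(F3) Dissipation [14, 15].** Let $\nu\propto e^{-\Phi}$ with $\nabla\Phi$ Lipschitz. Let $z_t=z_0-tb+\sqrt2\,W_t$, where $(z_0,b)$ is square integrable and $W$ is an independent Brownian motion. The law $\rho_t$ of $z_t$ satisfies
$$\frac d{dt}\mathrm{KL}(\rho_t\|\nu)\le-\frac34\,\mathbb E_{\rho_t}\Big\|\nabla\log\frac{d\rho_t}{d\nu}\Big\|^2+\mathbb E\|\nabla\Phi(z_t)-b\|^2 .$$

**(F4) Uniform smoothness [20].** For Schatten norms with $p\ge2$,
$$\big(\tfrac12\|A+B\|_p^p+\tfrac12\|A-B\|_p^p\big)^{2/p}\le\|A\|_p^2+(p-1)\|B\|_p^2 .$$

## 3 Framework

**Lattice.** The qubits are the $N$ sites of a connected graph. Write $d$ for the graph distance, $B(x,r)$ for closed balls, and $\partial x$ for the neighbors of $x$. We assume that, for a constant $\Gamma$,
$$|B(x,2r)|\le\Gamma|B(x,r)|\quad(r>0),\tag{G1}$$
$$|B(x,r)|\le\Gamma r^2\quad(r\ge1).\tag{G2}$$
In particular $|B(x,1)|\le\Gamma$. Chains, rings, and the usual square, triangular, kagome and heavy-hexagon lattices qualify. Cubic lattices of any fixed dimension satisfy (G1).

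**Hamiltonian.** Let $H=\sum_xH_x$, where $\|H_x\|\le1$ and $H_x$ acts on $B(x,a)$ for a constant $a\ge1$. Its least eigenvalue is $E_0$.

**Circuit.** The circuit $V(\theta)$ has $L/2$ blocks, with $L$ even. Each block applies CZ on all edges, then $e^{-i\theta X}$ on every qubit, then $e^{-i\theta Y}$ on every qubit. Every rotation has its own angle, so there are $L$ rotation layers and $NL$ parameters. The loss is
$$f(\theta)=\sum_xf_x(\theta),\qquad f_x(\theta)=\langle0^N|V(\theta)^\dagger H_xV(\theta)|0^N\rangle .$$
Each $f_x$ depends only on angles at sites in $B(x,a+L)$. Its partial derivatives of order $k$ are bounded by $2^k$.

**Training.** Fix any constant $\tau>0$ and put $\gamma^2=\tau/L$. The prescription of [1] for $S$-local observables is $\tau=1/(4S)$. Draw $\theta^{(0)}\sim\mu_0$ and iterate
$$\theta^{(k+1)}=(1-\eta)\,\theta^{(k)}-\eta\beta\gamma^2g^{(k)}+\sqrt{2\eta}\,\xi^{(k)},\tag{1}$$
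where the $\xi^{(k)}\sim\mu_0$ are fresh. The vector $g^{(k)}$ is the gradient $\nabla f(\theta^{(k)})$, or an estimate of it with mean-square error at most $\eta$ in each coordinate. Thus (1) is the Langevin algorithm at inverse temperature $\beta$, with the initialization as its prior.

All constants below may depend on $\Gamma,a,\tau$. They never depend on $N$, on $H$ or on the particular graph. Except in Theorem 4.3, they do not depend on $L$.

## 4 Theoretical results about training from Gaussian initialization

### 4.1 Convergence to the ground energy density

**Theorem 4.1.** *Assume (G1) and (G2). For every $\epsilon>0$ there are constants $\beta,C,L_0,N_0$ with the following property. Let $N\ge N_0$ and $L\ge L_0$, and set*
$$t_*=e^{C(\log L)^{2/3}},\qquad\eta=L^{-9}t_*^{-2},\qquad T=\lceil L^9t_*^3\rceil .$$
*Then the iterates of (1) satisfy*
$$\frac1T\sum_{k=0}^{T-1}\mathbb E f(\theta^{(k)})\le E_0+\epsilon N .$$

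Since $f\ge E_0$, a uniformly chosen iterate has energy at most $E_0+\epsilon N/\delta$ with probability at least $1-\delta$. The same hyperparameters work for all admissible Hamiltonians, including gapless, frustrated and disordered ones.

Finite measurements suffice. A partial derivative involves $O(L^2)$ terms of $H$. The parameter-shift rule applied to randomly chosen terms therefore gives mean-square error $\eta$ with $O(L^4/\eta)$ shots. The whole run uses $N\,\mathrm{poly}(L)$ circuit executions.

Some restriction on accuracy and geometry is unavoidable. Estimating $E_0$ to inverse-polynomial error is QMA-hard on the square lattice [21]. By the PCP theorem, error $\epsilon N$ is NP-hard on general bounded-degree graphs for some constant $\epsilon$.

### 4.2 A gradient bound along the training path

The continuous-time limit of (1) is the Wasserstein gradient flow of the free energy $\mathrm{KL}(\mu)+\beta\,\mathbb E_\mu f$. The squared norm of that gradient is
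$$\mathcal I_\beta(\mu)=\gamma^2\,\mathbb E_\mu\Big\|\beta\nabla f+\nabla\log\frac{d\mu}{d\mu_0}\Big\|^2 .$$

**Theorem 4.2.** *Assume (G1) and (G2). For every $\epsilon>0$ there are $\beta,L_0,N_0$, and for every $\kappa>0$ there is a further constant $C'$, such that the following holds for $N\ge N_0$ and $L\ge L_0$. Every distribution $\mu$ with a smooth positive density and $\mathrm{KL}(\mu)\le\kappa N$ satisfies*
$$\mathbb E_\mu f\le E_0+\epsilon N+e^{C'(\log L)^{2/3}}\,\mathcal I_\beta(\mu).$$

Training keeps $\mathrm{KL}(\mu)=O(N)$, so this inequality holds throughout the run. The choice $\mu=\mu_0$ gives a bound of the kind studied in [1]. If the initial mean energy exceeds $E_0+2\epsilon N$, then $\mathbb E_{\mu_0}\|\nabla f\|^2\ge NL^{1-o(1)}$.

The proof has three steps.

1. Under $\mu_0$, a signal crosses a shell of radius $r$ within $L/K$ layers with probability $e^{-\Omega(Kr^2)}$. A typical shell carries only $O(r^2)$ relative entropy. For large $K$, training therefore cannot make many shells transparent.
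2. The angles of a typical block then influence the energy by a bounded amount, whatever values they take. By (F2), a small $\mathcal I_\beta$ forces most blocks to be close to conditional equilibrium.
3. Equilibrium is compared with an explicit low-energy distribution of relative entropy $O(N)$.

The first step uses both the variance $\Theta(1/L)$ and the restriction to two dimensions. At fixed depth the exact light cone can replace it.

**Theorem 4.3.** *Assume only (G1). For every $\epsilon>0$ there are $L_0,N_0$, and for every even $L\ge L_0$ there are $\beta,\eta,T$ independent of $N$, such that the conclusion of Theorem 4.1 holds for all $N\ge N_0$.*

## 5 Example: the Heisenberg model

The first experiment of [1] uses the circuit of Section 3 on a ring, with $20$ rotation layers and $\gamma^2=1/160$. Up to normalization, its Hamiltonian has terms $H_x=(X_xX_{x+1}+Y_xY_{x+1}+Z_xZ_{x+1})/3$. This is the case $\Gamma=3$, $a=1$, $\tau=1/8$.

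Theorem 4.1 shows that, under the update (1), this experiment scales to all large sizes and depths at any fixed accuracy in the energy density. Our constants are too large to predict its behavior at $N=15$, and we report no simulations.

## 6 Conclusions

On one- and two-dimensional lattices, Gaussian-initialized deep circuits can be trained to the ground energy density. The number of noisy gradient steps is polynomial in the depth and independent of the number of qubits.

The result has limits. The proof needs both the noise and the weight decay, and it controls a random iterate rather than the last one. Its constants involve iterated exponentials in $1/\epsilon$. The same energy density can be approximated classically by cutting the lattice into blocks [22], so the theorem concerns the reliability of VQE and gives no speedup. Practical constants, and a polynomial dependence on depth in three dimensions, remain open.

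## References

[1] K. Zhang, L. Liu, M.-H. Hsieh, D. Tao. Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits. NeurIPS 2022.

[2] J. McClean et al. Barren plateaus in quantum neural network training landscapes. Nat. Commun., 2018.

[3] E. Anschuetz, B. Kiani. Quantum variational algorithms are swamped with traps. Nat. Commun., 2022.

[4] L. Bittel, M. Kliesch. Training variational quantum algorithms is NP-hard. Phys. Rev. Lett., 2021.

[5] C.-Y. Park, N. Killoran. Hamiltonian variational ansatz without barren plateaus. arXiv:2302.08529.

[6] C.-Y. Park, M. Kang, J. Huh. Hardware-efficient ansatz without barren plateaus in any depth. arXiv:2403.04844.

[7] H. Mhiri et al. A unifying account of warm start guarantees for patches of quantum landscapes. arXiv:2502.07889.

[8] A. Kulshrestha et al. Exponentially many initializations to avoid barren plateaus. arXiv:2606.18515.

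[9] X. You, S. Chakrabarti, X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481.

[10] M. Wiedmann et al. On the convergence of the variational quantum eigensolver and quantum optimal control. arXiv:2509.05295.

[11] A. Harrow, J. Napp. Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms. arXiv:1901.05374.

[12] M. Raginsky, A. Rakhlin, M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics. COLT 2017.

[13] R. Holley. Free energy in a Markovian model of a lattice spin system. Commun. Math. Phys., 1971.

[14] S. Vempala, A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. NeurIPS 2019.

[15] K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. COLT 2022.

[16] C.-F. Chen. Concentration of OTOC and Lieb–Robinson velocity in random Hamiltonians. Preprint, 2021.

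[17] J. Haah, M. Hastings, R. Kothari, G. H. Low. Quantum algorithm for simulating real time evolution of lattice Hamiltonians. FOCS 2018.

[18] L. Gross. Logarithmic Sobolev inequalities. Amer. J. Math., 1975.

[19] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. J. Stat. Phys., 1987.

[20] K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. Invent. Math., 1994.

[21] R. Oliveira, B. Terhal. The complexity of quantum spin systems on a two-dimensional square lattice. Quantum Inf. Comput., 2008.

[22] N. Bansal, S. Bravyi, B. Terhal. Classical approximation schemes for the ground-state energy of quantum and classical Ising spin Hamiltonians on planar graphs. Quantum Inf. Comput., 2009.

[23] G. Calinescu, H. Karloff, Y. Rabani. Approximation algorithms for the 0-extension problem. SODA 2001.

## A Technical Lemmas

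A CZ layer squares to the identity and fixes $|0^N\rangle$. Moving all these layers to the input gives $V(\theta)|0^N\rangle=U(\theta)|0^N\rangle$, where $U$ is the ordered product of the gates $e^{-i\theta_{\ell,x}P_{\ell,x}}$. As the layer $\ell$ increases, $P_{\ell,x}$ cycles through
$$X_x,\quad Y_x,\quad X_xZ_{\partial x},\quad Y_xZ_{\partial x}.\tag{2}$$
A gate at site $x$ acts on $B(x,1)$, and the gates of one layer commute. We work with $U$ from now on.

For an interval $I$ of layers and a set $\Lambda$ of sites, let $U_I^\Lambda$ retain only the gates in $I$ at sites of $\Lambda$. Put $\alpha_I^\Lambda(A)=(U_I^\Lambda)^\dagger AU_I^\Lambda$. We omit $\Lambda$ when it contains all sites.

**Lemma A.1.** *Let $\Lambda'\subseteq\Lambda$, let $s\ge1$ be an integer, and let $Q$ be a single-qubit Pauli matrix at distance at least $2s$ from $\Lambda\setminus\Lambda'$. For $p\ge2$ and $c_0=4e\Gamma^3$,*
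$$\Big\|\,\|\alpha_I^\Lambda(Q)-\alpha_I^{\Lambda'}(Q)\|\,\Big\|_{L^p}\le2\cdot2^{\Gamma|\Lambda|/p}\Big(\frac{c_0\,p\,\gamma^2|I|}s\Big)^{s/2}.$$

*Proof.* Replace each layer by $n$ copies with independent angles $\pm\gamma/\sqrt n$. Gates within a layer commute, and the quantity to be bounded is a bounded continuous function of the total angles. By the central limit theorem it suffices to let $n\to\infty$.

Let $D(Q)$ be the difference of the two evolutions of $Q$ up to a given gate. Write $|||M|||=(\mathbb E\operatorname{tr}|M|^p)^{1/p}$, with the normalized trace. Suppose that $Q$ is at distance at least $2$ from $\Lambda\setminus\Lambda'$. The next gate changes $D(Q)$ only if it belongs to both circuits and its generator $P$ anticommutes with $Q$. In that case
$$D(Q)\ \longmapsto\ \cos(2\theta)\,D(Q)+\sin(2\theta)\,D(iPQ).$$

Up to sign, $iPQ$ is a product of at most $\Gamma$ single-qubit Pauli matrices $Q'$ within distance $2$ of $Q$. Telescoping this product gives $|||D(iPQ)|||\le\Gamma\max_{Q'}|||D(Q')|||$. Apply (F4) to block-diagonal matrices indexed by the earlier signs. The gate increases $|||D(Q)|||^2$ by at most
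$$\frac{4p\gamma^2\Gamma^2}n\max_{Q'}|||D(Q')|||^2 .$$

Let $u_j(k)$ be the maximum of $|||D(Q)|||^2$ during the first $k$ refined layers, over $Q$ at distance at least $2j$ from $\Lambda\setminus\Lambda'$. At most $\Gamma$ gates per layer act on $Q$. Hence
$$u_0\le4,\qquad u_{j+1}(k)\le\frac{4p\gamma^2\Gamma^3}n\sum_{k'\le k}u_j(k').$$
It follows that $\limsup_nu_s(n|I|)\le4(4\Gamma^3p\gamma^2|I|)^s/s!$.

Finally, $D(Q)$ acts on at most $\Gamma|\Lambda|$ qubits, so $\|D(Q)\|^p\le2^{\Gamma|\Lambda|}\operatorname{tr}|D(Q)|^p$. Now use $s!\ge(s/e)^s$. ∎

The next lemma permits arbitrary angles on both sides of a shell. Fix an integer-valued 1-Lipschitz function $\phi$ on the sites. Let $U_I[i,j]$ retain the gates of $I$ in the shell $\{i\le\phi\le j\}$. Define
$$\Delta_I[i,j]=\sup\big\|U_I-U_I[i,\infty]\,U_I[i,j]^\dagger\,U_I[-\infty,j]\big\|,$$
where the supremum is over all angles outside the shell. Thus $\Delta_I[i,j]$ depends only on the shell's angles in $I$. If $\|A\|\le1$ and $A$ acts on $\{\phi\le i-2\}$, it commutes with $U_I[i,\infty]$ and $U_I[i,j]$. Therefore
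$$\big\|\alpha_I(A)-\alpha_I^{\{\phi\le j\}}(A)\big\|\le2\Delta_I[i,j].\tag{3}$$

**Lemma A.2.** *Let $p\ge2$, and let $s\ge\max\{16,\,4(\log_2L)^{1/3}\}$ be an integer. Suppose that $j-i\ge27s$ and that the shell has at most $v/\Gamma$ sites, where $v\le ps$ and $144v^2\le2^s$. If*
$$\lambda(I):=16c_0\,p\,\gamma^2|I|/s\le2^{-12},$$
*then $\mu_0(\Delta_I[i,j]>2^{-s})\le2^{-ps}$.*

*Proof.* We first derive a recursion, which holds for any subshell and any interval of layers. Take $i\le i'\le j'\le j$ with $j'-i'\ge2s+3$. Split $I$ into consecutive intervals $J_1,\dots,J_n$, and put
$$\mathsf L_k=U_{J_k}[i,i']^\dagger U_{J_k}[-\infty,i'],\qquad\mathsf M_k=U_{J_k}[i,j],\qquad\mathsf R_k=U_{J_k}[j',\infty]\,U_{J_k}[j',j]^\dagger .$$
Here $\mathsf L_k$ acts on $\{\phi\le i'+1\}$ and $\mathsf R_k$ acts on $\{\phi\ge j'-1\}$.

Write $\delta_k=\Delta_{J_k}[i,i']$ and $\delta'_k=\Delta_{J_k}[j',j]$. These suprema allow outside angles to be set to zero. Hence
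$$\|U_{J_k}[-\infty,j]-\mathsf M_k\mathsf L_k\|\le\delta_k,\qquad\|U_{J_k}[i,\infty]-\mathsf R_k\mathsf M_k\|\le\delta'_k,\qquad\|U_{J_k}-\mathsf R_k\mathsf M_k\mathsf L_k\|\le\delta_k+\delta'_k .$$

Set $\mathsf M_{\le k}=\mathsf M_k\cdots\mathsf M_1$, $\tilde{\mathsf R}_k=\mathsf M_{\le k}^\dagger\mathsf R_k\mathsf M_{\le k}$ and $\tilde{\mathsf L}_k=\mathsf M_{\le k-1}^\dagger\mathsf L_k\mathsf M_{\le k-1}$. Up to a total error $2\sum_k(\delta_k+\delta'_k)$, the two operators compared in $\Delta_I[i,j]$ are
$$\mathsf M_{\le n}\,\tilde{\mathsf R}_n\tilde{\mathsf L}_n\cdots\tilde{\mathsf R}_1\tilde{\mathsf L}_1\qquad\text{and}\qquad\mathsf M_{\le n}\,\tilde{\mathsf R}_n\cdots\tilde{\mathsf R}_1\,\tilde{\mathsf L}_n\cdots\tilde{\mathsf L}_1 .$$
They differ by at most $\sum_{k<l}\|[\alpha(\mathsf L_l),\mathsf R_k]\|$. In each summand, $\alpha$ is the evolution by the shell's gates strictly between $J_k$ and $J_l$.

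Suppose that an operator has commutator at most $w$ with every Pauli string on a set. It is then within $w$ of its Pauli twirl, so its commutator with any unitary on that set is at most $2w$. Using this twice, together with the Leibniz rule, gives
$$\|[\alpha(\mathsf L_l),\mathsf R_k]\|\le4\sum_{Q,Q'}\|[\alpha(Q),Q']\| .$$
The sum is over single-qubit Pauli matrices $Q$ in $\{\phi\le i'+1\}$ and $Q'$ in $\{\phi\ge j'-1\}$. It involves no outside angles. At most $9v^2$ terms are nonzero, since the shell's gates act on at most $v$ qubits.

Deleting the gates with $\phi\ge j'-2$ makes $\alpha(Q)$ commute with $Q'$. By Lemma A.1, each term has $L^p$ norm at most $4\cdot2^s(\lambda(I)/16)^{s/2}$. Since $144v^2\le2^s$, we obtain
$$\|\Delta_I[i,j]\|_{L^p}\le2\sum_k\big(\|\delta_k\|_{L^p}+\|\delta'_k\|_{L^p}\big)+\frac{n^2}2\lambda(I)^{s/2}.\tag{4}$$

We now prove the following claim for all subshells, by induction on $m\ge1$:

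> If $j-i\ge3^ms$, $\lambda(I)\le\lambda\le2^{-12}$ and $|I|\le\lambda^{-(s/8)^m}$, then $\|\Delta_I[i,j]\|_{L^p}\le3\lambda^{s/4}$.

Put $\lambda'=\lambda^{s/8}$ and $n=\lceil1/\lambda'\rceil$. Split $I$ into at most $n$ intervals of length at most $\lceil|I|/n\rceil$. The last term of (4) is at most $2\lambda^{s/4}$.

If $|I|\le n$, these intervals are single layers, on which $\Delta$ vanishes. Taking $i'=i$ and $j'=j$ proves the claim in this case, which includes $m=1$.

Otherwise $m\ge2$ and $\lambda(J_k)\le2\lambda/n\le\lambda'$. Take $i'=i+3^{m-1}s$ and $j'=j-3^{m-1}s$. The induction hypothesis with $\lambda'$ bounds the first term of (4) by
$$12n(\lambda')^{s/4}\le24(\lambda')^3\le(\lambda')^2=\lambda^{s/4}.$$
This proves the claim.

Apply it with $m=3$ and $\lambda=2^{-12}$. We get $\|\Delta_I[i,j]\|_{L^p}\le2^{-2s}$, and Markov's inequality finishes the proof. ∎

We next transfer this estimate from $\mu_0$ to other distributions. Write $\langle A\rangle_\theta=\langle0^N|U(\theta)^\dagger AU(\theta)|0^N\rangle$.

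**Lemma A.3 (Light cones from entropy).** *Assume (G2). There are constants $K_0,C_0$ with the following property. For integers $K\ge K_0$ and $r\ge C_0(\log L)^{1/3}$, each site $z$ has events $\mathrm{In}_z$ and $\mathrm{Out}_z$ such that, for $\|A\|\le1$:*

*(a) If $\theta\in\mathrm{In}_z$ and $A$ acts on $B(z,r)$, then any change of the angles outside $B(z,4^Kr)$ changes $\langle A\rangle_\theta$ by at most $2^{-r/20}$.*

*(b) The event $\mathrm{Out}_z$ does not depend on the angles in $B(z,r)$. If $\theta\in\mathrm{Out}_z$ and $A$ acts outside $B(z,2\cdot4^Kr)$, then any change of those angles changes $\langle A\rangle_\theta$ by at most $2^{-r/20}$.*

*(c) Every distribution $\mu$ satisfies*
$$\sum_z\big[\mu(\mathrm{In}_z^c)+\mu(\mathrm{Out}_z^c)\big]\le\frac{C_0(\mathrm{KL}(\mu)+N)}K .$$

*Proof.* Split the layers into consecutive slices $I_1,\dots,I_K$ of length at most $\lceil L/K\rceil$. Put $r_k=4^kr$ and $s_k=\lfloor r_k/54\rfloor$. Shell $k$ is the set $\{r_k/2\le d(z,\cdot)\le r_k\}$.

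- For $\mathrm{In}_z$, take $\phi=d(z,\cdot)$ and pair shell $k$ with $I_{K+1-k}$.
- For $\mathrm{Out}_z$, take $\phi=-d(z,\cdot)$ and pair shell $k$ with $I_k$.

Each event requires $\Delta\le2^{-s_k}$ for every shell $k$ on its slice.

Evolve $A$ through the slices, starting with $I_K$, and apply (3) at each one. The support of the truncated operator crosses one shell per slice and stays at distance at least $2$ from the next. The total error is at most $2\sum_k2^{-s_k}$. Neither the final truncated operator nor the event depends on the angles being changed. Since $4\sum_k2^{-s_k}\le2^{-r/20}$ for large $r$, this proves (a) and (b).

For (c), note that both events hold surely if $K>L$. Otherwise every slice has $\gamma^2|I|\le2\tau/K$. Apply Lemma A.2 to shell $k$ with
$$s=s_k,\qquad v=\Gamma^2r_k^2,\qquad p=\frac{Ks_k}{2^{17}c_0\tau}.$$
Its hypotheses hold when $K_0$ and $C_0$ are large. So shell $k$ fails with $\mu_0$-probability at most $e^{-cKr_k^2}$, for a constant $c>0$.

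Each site lies in shell $k$ of at most $\Gamma r_k^2$ centers. Let $\bar e_k$ be the sum of the $e_j$ over the slice paired with shell $k$. By (F1), for either family of events, the sum over $z$ of the failure probabilities under $\mu$ is at most
$$\sum_{k=1}^K\frac{\Gamma r_k^2\,\bar e_k+N\log2}{cKr_k^2}\le\frac{\Gamma\,\mathrm{KL}(\mu)+N}{cK}.$$
The last step uses the fact that different shells are paired with disjoint slices. ∎

**Lemma A.4 (A low-energy distribution).** *Assume (G1) and (G2). For every $\epsilon>0$ there are $\kappa_0,L_0,N_0$ such that, for $N\ge N_0$ and $L\ge L_0$, some distribution $q$ has $\mathrm{KL}(q)\le\kappa_0N$ and $\mathbb E_qf\le E_0+\epsilon N$.*

*Proof.* **Step 1: cutting the lattice.** Fix a small $\delta>0$. Grow a ball in the remaining graph until its outer boundary is at most $\delta$ times its size. Remove both, put the boundary into a wall $\mathsf W$, and repeat. By polynomial growth, the balls have size at most a constant $n_{\mathsf W}$. Moreover $|\mathsf W|\le\delta N$.

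The complement of $\mathsf W$ has at most $\max(1,\Gamma|\mathsf W|)$ components. If a component has several sites, all of even degree within it, move one site into $\mathsf W$. Each resulting piece contains a neighbor of that site, whose degree is now odd. Thus every component $\mathcal C$ is a single site or has a site of odd degree, and $|\mathsf W|\le(1+\Gamma)\delta N+1$.

Every term $H_x$ with $d(x,\mathsf W)>a$ acts within one component. Let $H_{\mathcal C}$ be the sum of these terms in $\mathcal C$. For small $\delta$ and large $N_0$, at most $\epsilon N/4$ terms are left over, and
$$\sum_{\mathcal C}\lambda_{\min}(H_{\mathcal C})\le E_0+\epsilon N/4 .$$
It suffices to reproduce each retained term's expectation in a ground state of $H_{\mathcal C}$ to within $\epsilon/2$.

**Step 2: control of a component.** With the wall in state $|0\rangle$, the generators (2) at sites of $\mathcal C$ act on $\mathcal C$ alone. Their Lie algebra contains all single-qubit Pauli matrices. So if it contains a Pauli string, it contains every string with the same support. Call such a support *available*.

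If $S,S'$ are available and $O\subseteq S\cap S'$ has odd size, a commutator shows that $(S\triangle S')\cup O$ is available. Closed neighborhoods in $\mathcal C$ are available, and taking $S=S'$ shows that their odd subsets are too.

Let $x$ have odd degree, closed neighborhood $S$, and a neighbor $y$. The choice $S'=S\setminus\{y\}$, $O=\{x\}$ makes the edge $\{x,y\}$ available. For an adjacent edge $\{y,w\}$, the sets $\{x,y\}$ and $\{x,y,w\}$ with $O=\{y\}$ make $\{y,w\}$ available. By connectivity all edges are available, so the algebra is $\mathfrak{su}(2^{|\mathcal C|})$.

Every state of $\mathcal C$ is therefore prepared by finitely many rotations about the generators. There are finitely many possible components, and their state spaces have finite nets. Hence a constant number $n_{\rm rot}$ of rotations, with angles in $[-\pi,\pi]$, reproduces all the required expectations to within $\epsilon/6$. Generators at sites of different components commute, so the components can be treated in parallel.

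**Step 3: preparation in the last layers.** Fix a small $\delta_1>0$ and put $m_1=\lfloor\delta_1L/(4n_{\rm rot})\rfloor$. Divide the last $4m_1n_{\rm rot}$ layers into $n_{\rm rot}$ equal windows. In window $k$, spread the $k$th rotation of each component evenly over the $m_1$ occurrences of its generator. Set all other angles to zero, and call the result $\bar\theta$.

On these layers let $q=\mathcal N(\bar\theta,\gamma^2I)$. For large $L$, its relative entropy is at most
$$\frac{Nn_{\rm rot}\pi^2}{2m_1\gamma^2}=O(N).$$

An averaged gate is the mean rotation followed by a Pauli error of probability at most $\gamma^2$. The mean circuit keeps each retained term supported within distance $1$ of its component. By telescoping, the errors change the averaged evolved term by at most $2\Gamma^2n_{\mathsf W}\delta_1\tau$ in norm. Choose $\delta_1$ to make this at most $\epsilon/6$.

**Step 4: idling in the earlier layers.** It remains to choose $q$ on the earlier layers, independently of Step 3, so that their averaged output has $\langle Z_x\rangle\ge1-\delta_2$ for every $x$. For a small enough constant $\delta_2$, each component and its neighbors are then close to the all-zero state. This adds at most $\epsilon/6$ to each term.

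Divide these layers into $n$ windows of $4m$ layers, with fewer than $4n$ layers left over. In a window, each site has four groups of $m$ angles sharing a generator. Modify $\mu_0$ by multiplying the standard deviation of each group's sum by $\sigma<1$, leaving the orthogonal directions unchanged. The density ratio is at most $1/\sigma$ per group. The relative entropy is therefore at most $4nN\log(1/\sigma)$.

Let $I$ be a window and $t=4m\gamma^2\le\tau/n$. We claim that, for $t$ small in terms of $\sigma$,
$$\|\mathbb E_q\,\alpha_I(Z_x)-Z_x\|\le2\sigma^2t+O_\sigma(t^{3/2}).\tag{5}$$

For $s=4,8,16,\dots$, apply Lemma A.1 with $\Lambda=B(x,4s)$, $\Lambda'=B(x,2s)$ and $p=s$. By (G2), the density ratio on the angles involved is at most $\sigma^{-64\Gamma s^2}$. Passing from $L^p(\mu_0)$ to $L^p(q)$ costs its $p$th root. The difference thus has $q$-mean norm at most $2(C_\sigma t)^{s/2}$. Summing over $s$, we may delete all gates outside $B(x,8)$ at a cost $O_\sigma(t^2)$.

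Let $F(\theta)$ be the expectation of the truncated operator in any fixed state. It depends on $O(t/\gamma^2)$ angles, and its derivatives of order $k$ are bounded by $2^k$. The part of its Hermite expansion of degree at least $3$ has squared $L^2$ norm at most
$$\tfrac16\gamma^6\,\mathbb E_{\mu_0}\sum_{j,k,l}(\partial_j\partial_k\partial_lF)^2=O(t^3).$$
Its $q$-mean is therefore $O_\sigma(t^{3/2})$. With $\Sigma$ the covariance of $q$, this gives
$$\mathbb E_qF=\mathbb E_{\mu_0}F+\tfrac12\sum_{j,k}(\Sigma-\gamma^2I)_{jk}\,\mathbb E_{\mu_0}\partial_j\partial_kF+O_\sigma(t^{3/2}).$$

The heat equation gives $\mathbb E_{\mu_0}F=F(0)+\frac{\gamma^2}2\sum_j\partial_j^2F(0)+O(t^2)$ and $\mathbb E_{\mu_0}\partial_j\partial_kF=\partial_j\partial_kF(0)+O(t)$. Also $\sum_{j,k}|(\Sigma-\gamma^2I)_{jk}|=O(t)$. Hence
$$\mathbb E_qF=F(0)+\tfrac12\sum_{j,k}\Sigma_{jk}\,\partial_j\partial_kF(0)+O_\sigma(t^{3/2}).$$
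Within a group with generator $P$, all second derivatives at $0$ equal the expectation of $-[P,[P,Z_x]]$. This vanishes except for the four groups at $x$. The entries of $\Sigma$ within a group sum to $\sigma^2t/4$. This proves (5).

The windows are independent, and averaged evolutions contract the spectral norm. Including the leftover layers, we obtain
$$1-\langle Z_x\rangle\le2\sigma^2\tau+O_\sigma(n^{-1/2})+8n\tau/L .$$
Choose $\sigma$, then $n$, then $L_0$ to make this at most $\delta_2$. ∎

## B Proof of Theorem 4.1

We use Theorem 4.2, which is proved in Appendix C. Take $\beta,L_0,N_0$ from it at accuracy $\epsilon/2$, and take $C'$ for $\kappa=2\beta+1$.

Put $z=\theta/\gamma$ and $\Phi(z)=\frac12\|z\|^2+\beta f(\gamma z)$. Interpolate (1) on $k\eta\le t\le(k+1)\eta$ by
$$z_t=z_{k\eta}-(t-k\eta)\,b_k+\sqrt2\,(W_t-W_{k\eta}),\qquad b_k=z_{k\eta}+\beta\gamma g^{(k)}.$$
Let $\mu_t$ be the law of $\gamma z_t$.

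Each angle enters $O(L^2)$ terms $f_x$, and each term involves $O(L^3)$ angles. Thus $|\partial_jf|=O(L^2)$, and the Hessian of $f$ has absolute row sums $O(L^5)$. It follows that $\nabla\Phi$ is $O(L^4)$-Lipschitz.

Unrolling (1) writes each coordinate of $z_{k\eta}$ as a centered Gaussian of variance at most $2$, plus a drift of root mean square $O(\gamma L^2)=O(L^{3/2})$. Each coordinate of $b_k$ therefore has second moment $O(L^3)$. Since $\eta\le L^{-3}$, each coordinate of $z_t-z_{k\eta}$ has second moment $O(\eta)$. Consequently
$$\mathbb E\|\nabla\Phi(z_t)-b_k\|^2\le O(L^8\cdot NL\eta)+2\beta^2\tau N\eta=O(N/t_*^2),\tag{6}$$
$$|\mathbb E f(\gamma z_t)-\mathbb E f(\theta^{(k)})|\le NL\cdot O(\gamma L^2\sqrt\eta)=O(N/t_*).\tag{7}$$

We have $t_*\le T\eta\le2t_*$. For large $C$, the integral of (6) over $[0,T\eta]$ is at most $N$. Relative entropy with respect to $e^{-\Phi}$ equals $\mathrm{KL}(\mu_t)+\beta\,\mathbb E_{\mu_t}f$ up to a constant. Integrating (F3) and using $|f|\le N$ gives, for all $t\le T\eta$,
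$$\mathrm{KL}(\mu_t)+\frac34\int_0^t\mathcal I_\beta(\mu_u)\,du\le(2\beta+1)N .$$

Theorem 4.2 thus applies to every $\mu_t$. Averaging it over $[0,T\eta]$ and using (7),
$$\frac1T\sum_{k<T}\mathbb E f(\theta^{(k)})\le E_0+\frac{\epsilon N}2+O\Big(\frac{N\,e^{C'(\log L)^{2/3}}}{t_*}\Big).$$
For large $C$ the last term is at most $\epsilon N/2$. ∎

## C Proof of Theorem 4.2

Take $q,\kappa_0,L_0,N_0$ from Lemma A.4 at accuracy $\epsilon/3$. Set $\beta=3\kappa_0/\epsilon$ and $\delta=\epsilon/30$. We may assume $\kappa\ge\kappa_0$.

**Step 1: blocks.** We use the random-radius partition of [23]. For an integer $\ell$ chosen below, order a maximal set of sites with pairwise distances greater than $\ell$. Call these sites net points. By (G1), a ball of radius $u\ell$ contains a number of net points bounded in terms of $u$ alone.

For an integer $\rho\in[\ell,2\ell]$, assign each site to the first net point within distance $\rho$. The resulting blocks have diameter at most $r_1:=4\ell$. Now choose the following quantities in order.

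1. Take $K_1\ge K_0$ with $2C_0(\kappa+1)/K_1\le\delta$.
2. Let $n_1$ bound the number of blocks meeting any ball of radius $3\cdot4^{K_1}r_1$. This bound does not depend on $\ell$.
3. Take $K_2\ge K_0$ with $C_0(\kappa+1)/K_2\le\delta/n_1$.
4. Take the least integer $r_0\ge\max\{a,\,C_0(\log L)^{1/3}\}$ with $2^{-r_0/20}\le\delta/n_1$, and put $R=4^{K_2}r_0$.
5. Let $\ell$ be a sufficiently large constant multiple of $R$. Then $\ell=O((\log L)^{1/3})$.

Call $x$ *interior* if $B(x,R)$ lies in one block. If $x$ is not interior, some net point $w$ has $|d(x,w)-\rho|\le R$. For uniform $\rho$ this has probability $O(R/\ell)$. We can therefore fix $\rho$ so that at most $\delta N/n_1$ sites are not interior.

**Step 2: most blocks have bounded influence.** Put $r_2=r_1+\lceil60\log_2L\rceil$. For each site $z$, intersect the two events $\mathrm{Out}_z$ of Lemma A.3 with parameters $(K_1,r_1)$ and $(K_1,r_2)$. In each block $b$, choose the site $z_b$ for which this intersection has the largest $\mu$-probability. Call its event $\mathcal G_b$.

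Since $b\subseteq B(z_b,r_1)$, the event $\mathcal G_b$ does not depend on the angles in $b$. By Lemma A.3(c),
$$\sum_b|b|\,\mu(\mathcal G_b^c)\le\delta N.\tag{8}$$

Let $\mathcal N_b=B(z_b,3\cdot4^{K_1}r_1)$. Each site belongs to at most $n_1$ of these sets. On $\mathcal G_b$, change the angles in $b$ arbitrarily. The effect on $f_x$ is:

- at most $2^{-r_1/20}$ if $x\notin\mathcal N_b$;
- at most $2^{-r_2/20}$ if $d(x,z_b)>3\cdot4^{K_1}r_2$;
- zero if $d(x,z_b)>r_1+a+L$.

So $\sum_{x\notin\mathcal N_b}f_x$ changes by at most
$$\Gamma(3\cdot4^{K_1}r_2)^2\,2^{-r_1/20}+\Gamma(r_1+a+L)^2\,2^{-r_2/20}\le\delta.\tag{9}$$
The inequality holds when $\ell/R$ is large, because $\log L\le r_1^3$ and $2^{-r_2/20}\le L^{-3}2^{-r_1/20}$. On $\mathcal G_b$, the oscillation of $f$ in the angles of $b$ is therefore at most
$$w:=2\max_b|\mathcal N_b|+\delta=O((\log L)^{2/3}).$$

**Step 3: conditional equilibrium.** Fix angles $\omega$ outside $b$ for which $\mathcal G_b$ holds. Let $\mu_\omega$ be the conditional law of the angles in $b$. Let $\nu_\omega$ have density $e^{-\beta f(\cdot,\omega)}/\mathcal Z_\omega$ with respect to their Gaussian law. Nonnegativity of relative entropy gives
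$$\mathrm{KL}(\mu_\omega\|\nu_\omega)\ge\beta\,\mathbb E_{\mu_\omega}f+\log\mathcal Z_\omega,\qquad-\log\mathcal Z_\omega\le\beta\,\mathbb E_{q_b}f(\cdot,\omega)+\mathrm{KL}(q_b),$$
where $q_b$ is the marginal of $q$.

Bound $\mathrm{KL}(\mu_\omega\|\nu_\omega)$ by (F2), integrate over $\omega\in\mathcal G_b$, and sum over $b$. The squared gradients in the different blocks add up to at most $\mathcal I_\beta(\mu)$. By (F1), $\sum_b\mathrm{KL}(q_b)\le\mathrm{KL}(q)\le\beta\epsilon N/3$.

Let $\theta\sim\mu$ and $\theta'\sim q$ be independent. Let $\theta^b$ agree with $\theta'$ in $b$ and with $\theta$ elsewhere. We have shown that
$$\sum_b\mathbb E\big[\mathbf 1_{\mathcal G_b}\,(f(\theta)-f(\theta^b))\big]\le\frac{\epsilon N}3+\frac{e^{\beta w}}{2\beta}\,\mathcal I_\beta(\mu).\tag{10}$$

**Step 4: summing the block replacements.** Call $x$ *regular* if it is interior and both $\theta$ and $\theta'$ belong to the event $\mathrm{In}_x$ with parameters $(K_2,r_0)$. The expected number of sites that are not regular is at most $3\delta N/n_1$.

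For regular $x$, the vector $\theta^b$ agrees on $B(x,R)$ with $\theta'$ if $x\in b$, and with $\theta$ otherwise. By Lemma A.3(a), $f_x(\theta^b)$ is within $\delta/n_1$ of $f_x(\theta')$ or $f_x(\theta)$, respectively. For other sites we use $|f_x|\le1$. Together with (9), this gives on $\mathcal G_b$
$$\Big|f(\theta)-f(\theta^b)-\sum_{x\in b}\big(f_x(\theta)-f_x(\theta')\big)\Big|\le\delta+\sum_{x\in\mathcal N_b}\Big(\frac\delta{n_1}+2\cdot\mathbf 1_{x\text{ not regular}}\Big).$$

The expected sum of the right side over $b$ is at most $8\delta N$. By (8), omitting the blocks on which $\mathcal G_b$ fails changes $\mathbb E[f(\theta)-f(\theta')]$ by at most $2\delta N$. Hence (10) yields
$$\mathbb E_\mu f-\mathbb E_qf\le10\delta N+\frac{\epsilon N}3+\frac{e^{\beta w}}{2\beta}\,\mathcal I_\beta(\mu).$$
Since $\mathbb E_qf\le E_0+\epsilon N/3$ and $10\delta=\epsilon/3$, the theorem follows. ∎

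## D Proof of Theorem 4.3

Constants in this proof may depend on $L$. Condition (G1) implies polynomial growth, so Steps 1 and 2 of Lemma A.4 remain valid. Use four layers for each rotation and set all other angles to zero. For $L\ge L_0:=4n_{\rm rot}$ and $N\ge N_0$, this gives $\bar\theta\in[-\pi,\pi]^{NL}$ with $f(\bar\theta)\le E_0+\epsilon N/12$.

Each $f_x$ depends on a bounded number of angles. For a small enough constant $\sigma$, the distribution $q=\mathcal N(\bar\theta,\sigma^2I)$ therefore has $\mathbb E_qf\le E_0+\epsilon N/6$ and $\mathrm{KL}(q)=O(N)$. This replaces Lemma A.4.

In Appendix C, take $r_0\ge a+L$. By the exact light cone, conclusions (a) and (b) of Lemma A.3 hold for all $\theta$ with zero error. All the events may thus be taken to be sure, and the change bounded in (9) is zero. The blocks and the sets $\mathcal N_b$ have bounded size. The argument at accuracy $\epsilon/2$ gives
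$$\mathbb E_\mu f\le E_0+\epsilon N/2+O(\mathcal I_\beta(\mu)).$$

In Appendix B, the bounds (6) and (7) become $O(N\eta)$ and $O(N\sqrt\eta)$. Integrating (F3) shows that the time average of $\mathcal I_\beta(\mu_t)$ is $O(N/(T\eta)+N\eta)$. Choose $\eta$ small and then $T$ large, both independently of $N$. ∎
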